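# How Many Support Vectors Does a Private Kernel Machine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many support vectors a differentially private kernel machine must have if its sample size may not grow with the input domain. On a domain of $N$ points, known learners for general kernels use either few support vectors and about $\sqrt{\log N}$ examples, or a fixed number of examples and all $N$ points. We show that the answer is an arbitrarily small power of $N$. For every kernel and every $\theta>0$, $\tilde O(1/\theta)$ examples suffice to release an accurate $(\epsilon,\delta)$-private predictor with $O(N^\theta)$ support vectors. For some kernels, $\Omega(1/\sqrt\theta)$ examples are necessary, whatever the coefficients. We also study the norm of the predictor. For the Gaussian kernel on $\mathbb R^d$ and $n$ examples, we show that the smallest achievable norm is $\exp(\tilde\Theta(d/(n\epsilon)^2))$.

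## 1. Introduction

A trained kernel machine is a list of points with a coefficient for each. The length of the list determines the cost of storing the model and of every prediction. Without privacy, a short list of training points suffices, and neither its length nor the sample size depends on the dimension of the data. A private learner cannot publish training points, so it has to find other support vectors.

Jain & Thakurta (2013) proposed three sources for them. Their interactive and semi-interactive learners borrow the user's test points, and have dimension-free error. Their non-interactive learner generates a short list of its own. Its stated error bound is small only when the sample size $n$ exceeds $\sqrt d$, where $d$ is the input dimension.

This dependence on $d$ can be removed by adding a Gaussian process to the predictor (Hall et al., 2013). However, the result is in general an expansion over the entire domain, which has $N=e^{\Theta(d)}$ points after discretization.

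In this work, we study what lies between these extremes. One might expect little. The identity kernel shows that a pure $\epsilon$-private learner with a fixed sample size needs a constant fraction of the domain. Approximate privacy escapes that example because frequent points can be published, but for a general kernel no training point need ever repeat.

Our main observation is geometric. Every finite subset of a Hilbert space has a random partition that rarely separates nearby points, and whose parts lie close to subspaces of small dimension. The parts may have large diameter. A learner can therefore identify a subspace near the optimal predictor long before it can identify the predictor.

### 1.1. Contributions

Here we treat the accuracy and the regularization parameter as constants.

**General kernels:** For every kernel, we give a private learner with $O(N^\theta)$ support vectors and sample size $\tilde O(\log(1/\delta)/(\epsilon\theta))$ (Theorem 6).

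**Gaussian kernel:** Every accurate private predictor in the Gaussian RKHS on $\mathbb R^d$ has norm $\exp(\Omega(d/(n\epsilon)^2))$ in the worst case, although the non-private optimum has norm at most one. We match the exponent up to logarithmic factors (Theorems 7 and 8).

**Number of support vectors:** For some kernels, $N^{\Omega(1/(n\epsilon)^2)}$ support vectors are needed as $N\to\infty$, even for classification error below $45\%$ (Theorem 9). Hence a domain-independent sample size is possible if and only if $N^{\Omega(1)}$ support vectors are allowed (Corollary 10).

## 2. Related work

Chaudhuri et al. (2011) and Rubinstein et al. (2009) treat translation invariant kernels with random features, so their predictors are not expansions in the original kernel. Dimension-free guarantees follow from Gaussian noise (Hall et al., 2013; Jain & Thakurta, 2014) or random projections (Nguyen et al., 2020; Bassily et al., 2022). For a general kernel these predictors involve all $N$ feature vectors. We know of no earlier bound of $N^{1-\Omega(1)}$ at a domain-independent sample size.

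Balog et al. (2018) project onto the features of data-independent synthetic points and then add noise. Ullah et al. (2024) project onto public points. Our last step is the same as that of Balog et al., and our contribution is the private choice of points. Short expansions from about $\sqrt{\log N}$ examples follow from the projection mechanism of Nikolov et al. (2013).

Our partition theorem is inspired by Arora et al. (2015), who split a graph into pieces with few large eigenvalues using the trace of a random walk. See also O'Donnell & Witmer (2012). We use overlapping pieces that satisfy a log-Sobolev inequality. Combining random projection with Kirszbraun's theorem is an idea of Johnson & Lindenstrauss (1984). Our determinant argument follows the analysis of greedy bases by DeVore et al. (2013). Obtaining privacy from shared randomness and a vote is standard (Thakurta & Smith, 2013; Ghazi et al., 2021; Bun et al., 2023). Our Gaussian learner uses the hashing and averaging ideas of Nissim & Stemmer (2018) and Tsfadia et al. (2022).

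Finally, our lower bounds use fingerprinting (Bun et al., 2014), with a prior and a padding idea from Peter et al. (2024). For the linear kernel, fingerprinting shows that a predictor of bounded norm needs about $\sqrt d$ examples (Bassily et al., 2014). There, norm $O(\sqrt d)$ and one support vector already remove the dependence on $d$. The costs we prove are exponential in $d$.

## 3. Preliminaries

**Privacy:** Two datasets are neighbors if they differ in one entry.

**Definition 1** (see Dwork & Roth, 2014). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(\mathcal G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal G')\in\mathcal O]+\delta$ for all neighbors $\mathcal G,\mathcal G'$ and all events $\mathcal O$.*

We assume $\epsilon\le1$. We use basic composition and the Laplace and Gaussian mechanisms. For $\epsilon<1$ and $\ell_2$-sensitivity $S$, the latter has standard deviation $S\sqrt{2\ln(1.25/\delta)}/\epsilon$.

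**Kernels and losses:** The kernel is $K(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ maps $\mathcal X$ into the unit ball of a Hilbert space $\mathcal H$. We write $w(z)=\langle w,\phi(z)\rangle$, and $P_V$ for the projection onto $V$. The loss $\ell$ is convex and 1-Lipschitz in its first argument. The letters $c,C$ denote positive absolute constants.

## 4. Problem Formulation

For $0<\lambda\le1$, the kernel ERM solution is

$$w^*=\arg\min_{w\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell(w(x_i);y_i)+\frac\lambda2\|w\|^2. \tag{1}$$

By optimality,

$$v^*:=\lambda w^*=\frac1n\sum_i c_i\phi(x_i),\qquad -c_i\in\partial\ell(w^*(x_i);y_i)\subseteq[-1,1]. \tag{2}$$

The sensitivity of $v^*$ is at most $2/n$ (Jain & Thakurta, 2013, Eq. (3)). Our lower bounds use the hinge loss with $\lambda=1$, for which $w^*=\frac1n\sum_i y_i\phi(x_i)$.

**Definition 2.** *A learner is $\alpha$-accurate if its output satisfies $\mathbb E|\hat w(z)-w^*(z)|\le\alpha$ for every dataset and every $z\in\mathcal X$. It uses $s$ support vectors if $\hat w$ is always a linear combination of at most $s$ vectors $\phi(z)$ with $z\in\mathcal X$.*

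Accuracy bounds the expected excess loss over $w^*$ by $\alpha$ on every test distribution. We do not ask for small error at all $z$ simultaneously, since that forces dimension dependence already for the linear kernel.

For $\alpha\le1$, put $\tau=\alpha\lambda$ and $a=\tau/15$. Fix $N$ points whose features form an $(a/2)$-net of $\phi(\mathcal X)$. For a finite domain we may take $N=|\mathcal X|$. For an $L_\phi$-Lipschitz feature map on the unit ball of $\mathbb R^d$, which is the non-interactive setting of Jain and Thakurta, $N\le(1+60L_\phi/\tau)^d$.

Let $W$ be the set of averages of $q=\lceil4/a^2\rceil$ signed features of net points, and fix one representation of each element. Then $|W|\le M:=(2N)^q$. By Maurey's sampling argument, every vector of the form (2) is within $a/2+q^{-1/2}\le a$ of $W$.

The following standard lemma reduces our problem to choosing a subspace.

**Lemma 3.** *Let a finite-dimensional subspace $V$ be chosen with $(\epsilon/2,\delta/2)$-privacy. Let $g$ be a standard Gaussian vector in $V$, and set*

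$$\hat w=\lambda^{-1}(P_Vv^*+\sigma g),\qquad \sigma=\frac{4\sqrt{2\ln(2.5/\delta)}}{n\epsilon}.$$

*Then the pair $(V,\hat w)$ is $(\epsilon,\delta)$-private, and*

$$\lambda\,\mathbb E|\hat w(z)-w^*(z)|\le\mathbb E\operatorname{dist}(v^*,V)+\sigma,\qquad \lambda^2\,\mathbb E\|\hat w\|^2\le1+\sigma^2\,\mathbb E\dim V.$$

Indeed, projection does not increase sensitivity, and $\langle g,\phi(z)\rangle$ has variance at most one.

Both known extremes follow from this lemma. Taking $V=\operatorname{span}W$ gives a domain-independent sample size with $N$ support vectors. Rounding the resulting $\lambda\hat w$ to the nearest $\hat u\in W$ gives $\mathbb E\|\hat u-v^*\|^2\le a^2+2\sigma\sqrt{2\ln M}$. So $q$ support vectors suffice once $n\ge C\sqrt{\ln(2N)\ln(2/\delta)}/(\tau^3\epsilon)$.

## 5. General Kernels

In this section, we give a learner for an arbitrary kernel that needs no test points.

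**Example scenario:** A laboratory trains a kernel machine on confidential molecules and wants to publish it as a weighted list of valid molecules. The space of molecules is enormous, and there is no public sample resembling the laboratory's data.

**Main algorithmic idea:** We split the data into batches and solve (1) on each. Every batch proposes a list of support vectors, and we publish a list only if a clear majority proposes exactly that list. The batch solutions are close but unequal, so we need a rule under which nearby vectors usually make the same proposal. The next theorem supplies it.

**Theorem 4** (Stable spanning sets). *Let $W$ be any set of at most $M$ points in the unit ball of a Hilbert space, where $M\ge2$. Let $a\le1/15$ and $0<\Delta\le ca$. There is a random map $U$ from the unit ball to subsets of $W$ such that:*

1. *if $\|v-v'\|\le\Delta$, then $\Pr[U(v)\ne U(v')]\le1/10$;*
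2. *if $\operatorname{dist}(v,W)\le a$, then $\Pr[\operatorname{dist}(v,\operatorname{span}U(v))>13a]\le1/10$;*
3. *always, $|U(v)|\le2\log_2(1/a)\cdot M^{C(\Delta/a)^2\ln^2(1/\Delta)}$.*

The proof is in Appendix A.3. The dependence of the exponent on $\Delta$ is optimal up to the logarithms (Remark 15).

**Algorithm 1** Private Support Vector Selection (PSVS)

**Require:** dataset of size $n$; kernel $K$; loss $\ell$; parameters $\lambda,\alpha,\epsilon,\delta$.

1. Set $T=\lceil5\ln(1/a)\rceil$, $\epsilon_0=\epsilon/(2T)$ and $\delta_0=\delta/(2T)$.
2. Set $m=\lceil4+4\ln(1/\delta_0)/\epsilon_0\rceil$, $b=\lfloor n/m\rfloor$ and $\Delta=\sqrt{40/b}$.
3. Repeat $T$ times, independently:
   - Draw $U$ from Theorem 4.
   - Draw $m$ disjoint batches of size $b$ uniformly at random. Let $w_1,\dots,w_m$ solve (1) on them.
   - Find the most frequent set among $U(\lambda w_1),\dots,U(\lambda w_m)$, and let $\nu$ be its count.
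   - Publish this set if $\nu+\mathrm{Lap}(1/\epsilon_0)>m/2+1+\ln(1/\delta_0)/\epsilon_0$.
4. Let $V$ be the span of the published sets. Output $\hat w$ from Lemma 3.

**Theorem 5** (Privacy guarantee). *Algorithm 1 is $(\epsilon,\delta)$-private.*

**Theorem 6** (Error bound). *Let $0<\theta\le1$ and suppose that*

$$n\ \ge\ C\,\frac{\ln^4(2/(\tau\theta))\,\ln(2/\delta)}{\tau^4\,\theta\,\epsilon}.$$

*Then Algorithm 1 is $\alpha$-accurate and uses $O(\tau^{-2}\ln^2(2/\tau)\,N^\theta)$ support vectors. Moreover, $\lambda^2\,\mathbb E\|\hat w\|^2=O(\ln^2(2/\tau)\,N^\theta)$.*

See Appendices A.1 and A.2 for the proofs. The sample size depends on neither the kernel nor the domain, and the guarantee holds for every dataset.

The assumption $\delta>0$ is essential. Consider the identity kernel and $n$ copies of $(x,+1)$. A $0.1$-accurate learner must use $x$ as a support vector with probability at least $0.9$. If $\delta=0$, group privacy forces it to use each $x$ with probability at least $0.9e^{-n\epsilon}$ on any fixed dataset. Hence $s\ge0.9e^{-n\epsilon}N$.

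## 6. Limits on the Size of the Predictor

In this section, we show that a power of $N$ cannot be avoided. We first bound the norm of the predictor, and then deduce a bound on the number of support vectors. Theorems 7 and 9 assume $1/n\le\epsilon\le1$ and $\delta\le1/(400n)$.

### 6.1. Gaussian Kernel (Norm of the predictor)

Let $K(x,z)=\exp(-\|x-z\|^2/2)$ on $\mathbb R^d$.

**Theorem 7** (Norm lower bound). *Let $d\ge420$. For every $0.1$-accurate $(\epsilon,\delta)$-private learner with outputs in $\mathcal H$, there is a dataset on which, with probability at least $1/2$,*

$$\|\hat w\|\ \ge\ \tfrac14\exp\big(cd/(n\epsilon)^2\big).$$

The proof, in Appendix B.1, shows that the normalized margin on a fresh point is exponentially small for every private predictor. The next theorem shows that the exponent is right.

**Theorem 8** (Matching learner). *For every loss and every $\alpha,\lambda$, there is an $\alpha$-accurate $(\epsilon,\delta)$-private learner for the Gaussian kernel with*

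$$\ln\big(\lambda^2\,\mathbb E\|\hat w\|^2\big)\ \le\ C_\tau\Big(1+\frac{d\ln(2/\delta)}{(n\epsilon)^2}\Big)\ln(2n\epsilon),$$

*provided that $n\ge C_\tau\ln(2/\delta)/\epsilon$. Here $C_\tau$ depends only on $\tau$.*

See Appendix B.2 for the learner and its analysis. It needs no bound on the norms of the data points.

### 6.2. Arbitrary Coefficients (Number of support vectors)

A short expansion can have a large norm if its coefficients are large. To exclude this, we append random coordinates to the Gaussian features. A short expansion cannot cancel them, so they overwhelm its signal.

**Theorem 9** (Support vector lower bound). *For all $N\ge C$ and all $n,\epsilon$, there are a kernel on $N$ points and a prior over data distributions with the following properties. Probabilities are over the prior, the sample, the learner and a fresh labeled point $(z,y)$.*

1. *The non-private solution has $\|w^*\|\le1$, and $y\,w^*(z)\ge1/4$ with probability at least $0.97$.*
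2. *Every $(\epsilon,\delta)$-private learner that uses*
$$s\ \le\ c\,N^{c/(n\epsilon)^2}\big/\sqrt{\ln N}$$
*support vectors has classification error at least $0.45$, even if it may add an offset.*

*In particular, no such learner is $0.1$-accurate. The same holds for a 4-Lipschitz feature map on the unit ball of $\mathbb R^d$, with $N=2^d$.*

See Appendix C for the proof. In the non-interactive setting of Jain and Thakurta, a learner with $\operatorname{poly}(d)$ support vectors therefore needs $n\epsilon=\Omega(\sqrt{d/\log d})$. Theorems 6 and 9 together answer our question.

**Corollary 10.** *Fix the hinge loss, $\lambda=1$, $\alpha\le0.1$ and $\epsilon\le1$, and let $\delta=1/(400n^2)$. Let $s(N)\ge1$ be a budget of support vectors. One sample size $n$ suffices for $\alpha$-accurate private learning within this budget, for all large $N$ and all kernels on $N$ points, if and only if*

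$$\liminf_{N\to\infty}\frac{\ln s(N)}{\ln N}>0.$$

## 7. Discussion

Our results leave a quadratic gap for general kernels. Up to logarithmic factors, the optimal exponent of $N$ lies between $1/(n\epsilon)^2$ and $1/(n\epsilon)$, and we have not determined it. The lower bound is nearly attained for short expansions (Section 4) and for the norm under the Gaussian kernel (Theorem 8).

Algorithm 1 is also not computationally efficient, since its map $U$ comes from a minimax argument. We therefore report no experiments.

## References

Achlioptas, D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

Arora, S., Barak, B., and Steurer, D. Subexponential algorithms for unique games and related problems. *JACM*, 2015.

Balog, M., Tolstikhin, I., and Schölkopf, B. Differentially private database release via kernel mean embeddings. In *ICML*, 2018.

Bassily, R., Mohri, M., and Suresh, A. T. Differentially private learning with margin guarantees. In *NeurIPS*, 2022.

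Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.

DeVore, R., Petrova, G., and Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.

Diaconis, P. and Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.

Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.

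Ghazi, B., Kumar, R., and Manurangsi, P. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.

Hall, R., Rinaldo, A., and Wasserman, L. Differential privacy for functions and functional data. *JMLR*, 2013.

Holenstein, T. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 2009.

Jain, P. and Thakurta, A. Differentially private learning with kernels. In *ICML*, 2013.

Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. In *ICML*, 2014.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

Nguyen, H. L., Ullman, J., and Zakynthinou, L. Efficient private algorithms for learning large-margin halfspaces. In *ALT*, 2020.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

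Nissim, K. and Stemmer, U. Clustering algorithms for the centralized and local models. In *ALT*, 2018.

O'Donnell, R. and Witmer, D. Markov chain methods for small-set expansion. arXiv, 2012.

Peter, N., Tsfadia, E., and Ullman, J. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024.

Rubinstein, B. I. P., Bartlett, P. L., Huang, L., and Taft, N. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. arXiv:0911.5708, 2009.

Thakurta, A. and Smith, A. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. FriendlyCore: Practical differentially private aggregation. In *ICML*, 2022.

Ullah, E., Menart, M., Bassily, R., Guzmán, C., and Arora, R. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.

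## A. General Kernels

### A.1. Privacy Guarantee

*Proof of Theorem 5.* In one round, condition on $U$ and on the indices of the batches. Neighboring datasets then differ in at most one vote.

If $\nu>m/2+1$ for either dataset, both have the same unique winner, and the Laplace test is $\epsilon_0$-private. Otherwise each dataset leads to publication with probability at most $\delta_0/2$. So each round is $(\epsilon_0,\delta_0)$-private. Composition and Lemma 3 complete the proof. ∎

### A.2. Utility Guarantee

*Proof of Theorem 6.* We have $m=O(T\ln(2T/\delta)/\epsilon)$. The assumption on $n$ therefore gives

$$b\ge C'a^{-4}\theta^{-1}\ln^2(1/(a\theta)),$$

where $C'$ can be made as large as we wish. In particular $\Delta\le ca$ and $\sigma\le a$.

**Size.** Since $M=(2N)^q$, the exponent of $2N$ in Theorem 4 is $O(a^{-4}b^{-1}\ln^2b)$, which is at most $\theta$. Hence $V$ lies in the span of at most $2Tq\log_2(1/a)(2N)^\theta$ features. This bounds the number of support vectors, and Lemma 3 bounds the norm.

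**Accuracy.** Let $B$ be the $j$-th batch. By (2), the vector $v^*-\frac1b\sum_{i\in B}c_i\phi(x_i)$ is a subgradient of the batch objective at $w^*$. That objective is $\lambda$-strongly convex, so

$$\mathbb E\|\lambda w_j-v^*\|^2\le\mathbb E\Big\|v^*-\frac1b\sum_{i\in B}c_i\phi(x_i)\Big\|^2\le\frac1b.$$

Markov's inequality and Theorem 4 give $\Pr[U(\lambda w_j)\ne U(v^*)]\le1/40+1/10=1/8$. By Markov's inequality again, $U(v^*)$ receives at least $3m/4$ votes with probability at least $1/2$.

With probability at least $2/5$, this happens and also $\operatorname{dist}(v^*,\operatorname{span}U(v^*))\le13a$. The set is then published whenever the Laplace noise is positive. Each round thus succeeds with probability at least $1/5$. Since $\|v^*\|\le1$,

$$\mathbb E\operatorname{dist}(v^*,V)\le13a+(4/5)^T\le14a.$$

Lemma 3 bounds the error by $15a/\lambda=\alpha$. ∎

### A.3. Stable Spanning Sets

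We first state the known results that we use. Let $\mu$ be a positive probability measure on a finite set, and let $\gamma(i,j)\ge0$ be symmetric weights. Define

$$\mathcal E(g)=\tfrac12\sum_{i,j}\gamma(i,j)(g(i)-g(j))^2,\qquad(\mathcal Lg)(i)=\sum_j\frac{\gamma(i,j)}{\mu(i)}(g(i)-g(j)).$$

Then $\mathcal L$ is self-adjoint on $L_2(\mu)$, and $\mathcal E(g)=\langle g,\mathcal Lg\rangle_\mu$. Write $\operatorname{Ent}_\mu(r)=\mathbb E_\mu[r\ln(r/\mathbb E_\mu r)]$.

**Theorem 11** (Known results).

- **(a)** (Gross's theorem; Diaconis & Saloff-Coste, 1996, Theorem 3.5, in dual form.) *If $\mathcal E(g)\ge\kappa\operatorname{Ent}_\mu(g^2)$ for all $g$, then $\|e^{-t\mathcal L}g\|_2\le\|g\|_p$ for $p=1+e^{-4\kappa t}$.*
- **(b)** (Correlated sampling; Holenstein, 2009.) *Distributions on a finite set can be sampled jointly so that any two samples differ with probability at most twice the total variation distance of their laws.*
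- **(c)** (Achlioptas, 2003.) *A matrix with $D$ rows and independent uniform $\pm D^{-1/2}$ entries preserves the norm of a fixed vector within a factor of 2, except with probability $2e^{-cD}$.*
- **(d)** (Kirszbraun's theorem.) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

The main step is the following partition lemma.

**Lemma 12.** *Let $Y$ be a finite set with $|Y|\ge2$, and let $\Phi:Y\to\mathcal H$. Call $(i,j)$ a near pair if $\|\Phi(i)-\Phi(j)\|\le\Delta_1$. Put $\zeta=10^{-5}$ and $\Lambda=2\Delta_1^2/(\zeta a^2)$, and assume $0<\Lambda<1$. There is a random assignment of subspaces $V(i)$, each of dimension at most*

$$k=\big\lfloor|Y|^{\,2\Lambda+\zeta^{-1}\Lambda\ln(1/\Lambda)}\big\rfloor,$$

*such that $\Pr[V(i)\ne V(j)]\le0.01$ for every near pair, and $\Pr[\operatorname{dist}(\Phi(i),V(i))>a]\le0.01$ for every $i$.*

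*Proof.* **Step 1: reduction to an average.** Call $o\subseteq Y$ a *label* if all of $\Phi(o)$ lies within $a$ of one subspace of dimension at most $k$. Fix such a subspace for each label. For a family $P=(P_i)_{i\in Y}$ of distributions over labels, put

$$F(P;i,j)=\Big(1-\sum_o\sqrt{P_i(o)P_j(o)}\Big)+\Pr_{o\sim P_i}[i\notin o]+\Pr_{o\sim P_j}[j\notin o].$$

It suffices to find $P$ with $F\le\zeta$ on all near pairs, including the pairs $(i,i)$. Near pairs then have total variation distance at most $\sqrt{2\zeta}$, and Theorem 11(b) gives the assignment.

The function $F$ is continuous and convex in $P$. By the min-max theorem, it suffices to find, for each distribution $\omega$ on near pairs, a family with $\mathbb E_\omega F\le\zeta$. We may assume that $\omega$ is symmetric. Let $\pi$ be its marginal, and work on the support of $\pi$.

**Step 2: an optimal partition of unity.** Put $\kappa=\zeta/(2\ln|Y|)$. For $f\ge0$, write $\pi(f)=\sum_i\pi(i)f(i)$ and define

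$$\Psi(f)=\frac12\sum_{i,j}\omega(i,j)\big(\sqrt{f(i)}-\sqrt{f(j)}\big)^2+\kappa\sum_i\pi(i)f(i)\ln\frac{\pi(f)}{\pi(i)f(i)}.$$

Both terms are nonnegative, continuous and homogeneous of degree one.

Among finite families of nonzero functions $f_l\ge0$ with $\sum_lf_l=1$, choose one minimizing $\sum_l\Psi(f_l)$. A minimizer exists because the graph of $\Psi$ over the simplex $\{f\ge0:\pi(f)=1\}$ has a compact convex hull. Comparing with the family $\{1\}$ gives

$$\mathbb E_\omega\Big[1-\sum_l\sqrt{f_l(i)f_l(j)}\Big]\le\sum_l\Psi(f_l)\le\Psi(1)\le\kappa\ln|Y|=\frac\zeta2. \tag{3}$$

**Step 3: each piece satisfies a log-Sobolev inequality.** Fix $f=f_l$. On its support define

$$\mu(i)=\frac{\pi(i)f(i)}{\pi(f)},\qquad\gamma(i,j)=\frac{\omega(i,j)\sqrt{f(i)f(j)}}{\pi(f)}.$$

For any function $r\ge0$, expanding the definition gives

$$\frac{\Psi(fr)}{\pi(f)}=\mathcal E(\sqrt r)-\kappa\operatorname{Ent}_\mu(r)+\sum_ir(i)\Big[\mu(i)-\sum_j\gamma(i,j)+\kappa\mu(i)\ln\frac1{\mu(i)}\Big].$$

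Given $g$ and a small $t>0$, replace $f$ by the two pieces $tfg^2$ and $f(1-tg^2)$. The last sum is linear in $r$, so its total is unchanged. Both $\mathcal E(\sqrt{1-tg^2})$ and $\operatorname{Ent}_\mu(1-tg^2)$ are $O(t^2)$. The objective therefore changes by

$$t\,\pi(f)\big(\mathcal E(|g|)-\kappa\operatorname{Ent}_\mu(g^2)\big)+O(t^2).$$

By minimality this is nonnegative. Since $\mathcal E(|g|)\le\mathcal E(g)$, we conclude that $\mathcal E(g)\ge\kappa\operatorname{Ent}_\mu(g^2)$ for all $g$.

**Step 4: each piece has few small eigenvalues.** Let $t>0$ and $p=1+e^{-4\kappa t}$. By Theorem 11(a) and concavity,

$$\operatorname{tr}e^{-2t\mathcal L}=\sum_i\frac{\|e^{-t\mathcal L}\mathbf 1_i\|_2^2}{\mu(i)}\le\sum_i\mu(i)^{2/p-1}\le|Y|^{2-2/p}\le|Y|^{2e^{-4\kappa t}}.$$

So at most $e^{2t\Lambda}|Y|^{2e^{-4\kappa t}}$ eigenvalues of $\mathcal L$ lie in $[0,\Lambda]$. Taking $t=\ln(1/\Lambda)/(4\kappa)$ bounds their number by $k$.

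**Step 5: each piece lies near a subspace.** Expand $\Phi=\sum_e\psi_e\,\xi_e$ in an orthonormal eigenbasis $(\psi_e)$ of $\mathcal L$, with eigenvalues $\Lambda_e$ and coefficients $\xi_e\in\mathcal H$. Let $V_l=\operatorname{span}\{\xi_e:\Lambda_e\le\Lambda\}$. Then $\dim V_l\le k$, and

$$\mathbb E_\mu\operatorname{dist}(\Phi,V_l)^2\le\frac1\Lambda\sum_e\Lambda_e\|\xi_e\|^2=\frac1{2\Lambda}\sum_{i,j}\gamma(i,j)\|\Phi(i)-\Phi(j)\|^2\le\frac{\Delta_1^2}{2\Lambda}\sum_{i,j}\gamma(i,j).$$

Multiply by $\pi(f_l)$ and sum over $l$. Since $\sum_l\sqrt{f_l(i)f_l(j)}\le1$,

$$\sum_{l,i}\pi(i)f_l(i)\operatorname{dist}(\Phi(i),V_l)^2\le\frac{\Delta_1^2}{2\Lambda}=\frac{\zeta a^2}4. \tag{4}$$

Let $P_i$ choose $l$ with probability $f_l(i)$ and return the label $\{j:\operatorname{dist}(\Phi(j),V_l)\le a\}$. Merging indices that have the same label cannot increase the first term of $F$, so (3) bounds its mean by $\zeta/2$. By (4) and Markov's inequality, each other term has mean at most $\zeta/4$. ∎

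The batch solutions range over too large a set for Lemma 12 to help directly. We first pass to dimension $O(\ln M)$, where a fine net is small enough.

*Proof of Theorem 4.* **Constructing a subspace.** Let $\Pi$ be the projection onto $\operatorname{span}W$, followed by the matrix of Theorem 11(c). Choose $D=O(\ln M)$ so that the failure probability per vector is at most $1/(100M^2)$.

If $\Pi$ shrinks some distance in $W$ by more than a factor of 2, set $U\equiv\emptyset$. This has probability at most $0.01$. Otherwise, Theorem 11(d) gives a 2-Lipschitz map $\Phi:\mathbb R^D\to\mathcal H$ with $\Phi(\Pi u)=u$ for all $u\in W$.

Let $Y$ be a $\Delta$-net of the ball of radius 2 in $\mathbb R^D$, with $|Y|\le(5/\Delta)^D$. Let $i(v)$ be the point of $Y$ nearest to $\Pi v$. Apply Lemma 12 with $\Delta_1=8\Delta$, and assign to $v$ the subspace $V(i(v))$. Its dimension is at most $k$, where

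$$\ln k=O\big((\Delta/a)^2\ln^2(1/\Delta)\ln M\big).$$

Suppose that $\|v-v'\|\le\Delta$. Except with probability $0.03$, $\Pi$ stretches none of $v$, $v'$ and $v-v'$ by more than 2. Then $\|i(v)-i(v')\|\le4\Delta$, so these points form a near pair. The two subspaces therefore differ with probability less than $1/10$.

Suppose that $u\in W$ and $\|v-u\|\le a$. Except with probability $0.02$, we have $\|i(v)-\Pi u\|\le\Delta+2a$, and hence $\|\Phi(i(v))-u\|\le5a$. So $\operatorname{dist}(u,V(i(v)))\le6a$ with probability at least $9/10$.

**Replacing a subspace by points of $W$.** Put $\beta=6a$. Given $V$, consider the points of $W$ within $\beta$ of $V$. Scan them in a fixed order, selecting each one that is farther than $2\beta$ from the span of those already selected. Let $U(v)$ be the set selected for $V=V(i(v))$.

Property 1 holds because the set depends only on the subspace. Property 2 holds because $a+2\beta=13a$.

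For Property 3, suppose that $r>k$ points are selected. Their Gram determinant exceeds $(2\beta)^{2r}$. The top $k$ eigenvalues of their Gram matrix sum to at most $r$. The others sum to at most $r\beta^2$, because every point is within $\beta$ of $V$. By the AM–GM inequality,

$$(2\beta)^{2r}<\Big(\frac rk\Big)^k\Big(\frac{r\beta^2}{r-k}\Big)^{r-k}\le2^r\beta^{2(r-k)}.$$

Hence $r<2k\log_2(1/\beta)\le2k\log_2(1/a)$. ∎

## B. Gaussian Kernel

### B.1. Norm Lower Bound

For $\rho\ge1$, embed $\{0,1\}^d$ in $\mathbb R^d$ with side length $\sqrt{2/\rho}$. On this cube, $K(x,x')=e^{-\operatorname{Ham}(x,x')/\rho}$, where $\operatorname{Ham}$ is the Hamming distance. Put

$$\eta=\sqrt2\,e^{-d/(20\rho)}.$$

We need two elementary facts.

**Lemma 13.** *Let $d\ge420$.*

- **(a)** *If $A\subseteq\{0,1\}^d$ and $|A|>2^{3d/4}$, then $\frac1{|A|}\sum_{x'\in A}K(x,x')\le\eta^2$ for every $x$ in the cube.*
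- **(b)** *Let $x$ be uniform on the cube, and let $A$ be a random set of size at most $2^{3d/4+1}$, with law $R_x$ given $x$. If $\sum_j\mathbb E\operatorname{TV}(R_x,R_{x\oplus e_j})\le\beta d$, then $\Pr[x\in A]\le(\beta d+1)/(d/4-1)$.*

*Proof.* (a) A Hamming ball of radius $d/10$ has at most $2^{d/2}$ points. The average is therefore at most $2^{-d/4}+e^{-d/(10\rho)}\le\eta^2$.

(b) Measure information in bits. The coordinates of $x$ are independent, and the Jensen–Shannon divergence is at most the total variation distance. Hence

$$I(x;A)\le\sum_jI(x_j;A\mid x_{-j})\le\beta d.$$

On the other hand, conditioning on whether $x\in A$ gives $H(x\mid A)\le1+d-\Pr[x\in A](d/4-1)$. The claim follows. ∎

Now set

$$B=(200n\epsilon)^2,\qquad\rho=100B,\qquad L=d/B.$$

Draw $t$ uniformly from $[-L,L]^d$. Let $\mathcal P_t$ be the product distribution on the cube with means $p_j=1/(1+e^{-t_j})$, and put $S(t)=\sum_jp_j(1-p_j)$.

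Since $dp_j/dt_j=p_j(1-p_j)$, we have $\mathbb ES(t)\le d/(2L)=B/2$. Two independent draws from $\mathcal P_t$ therefore have expected Hamming distance at most $B$, and

$$\mathbb EK(x,x')\ge1-B/\rho=0.99. \tag{5}$$

**Lemma 14.** *Let an $(\epsilon,\delta)$-private algorithm receive $n$ draws from $\mathcal P_t$ and return $f\in\mathcal H$. For a fresh $x\sim\mathcal P_t$,*

$$\Pr\big[\,|f(x)|>\eta\|f\|\,\big]\le0.05.$$

*Proof.* Let $A^\pm$ be the set of cube points at which $\pm f>\eta\|f\|$. If $A^+$ is nonempty, Cauchy–Schwarz shows that the mean of $\phi$ over $A^+$ has norm greater than $\eta$. Lemma 13(a) then gives $|A^+|\le2^{3d/4}$, and likewise for $A^-$. So $A=A^+\cup A^-$ is a privately computed set of size at most $2^{3d/4+1}$.

Fix $t$. Let $Q_t$ be the law of $A$, and let $\varsigma_j(A)$ be the sign of $\partial_jQ_t(A)$. Differentiating the likelihood of the sample $x^1,\dots,x^n$ gives

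$$\sum_j\|\partial_jQ_t\|_1=\sum_{i=1}^n\mathbb EZ_i,\qquad Z_i=\langle\varsigma(A),x^i-p\rangle.$$

Let $A'$ be the output when $x^i$ is replaced by an independent copy, and put $Z_i'=\langle\varsigma(A'),x^i-p\rangle$. Since $A'$ is independent of $x^i$, we have $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt{S(t)}$. Both $|Z_i|$ and $|Z_i'|$ are at most $\|x^i-p\|_1$, which has mean $2S(t)$.

Condition on both datasets, and integrate the privacy inequality over the tails of the positive and negative parts. This gives

$$\mathbb EZ_i\le e^\epsilon\,\mathbb E(Z_i')^+-e^{-\epsilon}\,\mathbb E(Z_i')^-+4\delta S(t)\le\sinh(\epsilon)\sqrt{S(t)}+4\delta S(t).$$

Averaging over $t$ and using $\sinh\epsilon\le1.2\epsilon$,

$$\mathbb E_t\sum_j\|\partial_jQ_t\|_1\le n(\epsilon\sqrt B+2\delta B). \tag{6}$$

Marginally, the fresh point $x$ is uniform on the cube. Given $x$, the coordinates of $t$ are independent, the law of $t_j$ depends only on $x_j$, and $R_x=\mathbb E[Q_t\mid x]$. Flipping $x_j$ thus changes only the law of $t_j$, so

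$$\operatorname{TV}(R_x,R_{x\oplus e_j})\le\mathbb E\Big[\frac12\int_{-L}^L\|\partial_jQ_t\|_1\,dt_j\ \Big|\ x_{-j}\Big].$$

Summing over $j$ and applying (6),

$$\sum_j\mathbb E\operatorname{TV}(R_x,R_{x\oplus e_j})\le Ln(\epsilon\sqrt B+2\delta B)=d\Big(\frac{n\epsilon}{\sqrt B}+2n\delta\Big)\le\frac d{100}.$$

Lemma 13(b) now gives $\Pr[x\in A]\le0.05$. ∎

*Proof of Theorem 7.* Draw the data as above, with all labels $+1$. For a fresh $x$ we have $w^*(x)\le1$, and (5) gives $\mathbb Ew^*(x)\ge0.99$. Accuracy then gives $\mathbb E|1-\hat w(x)|\le0.11$, so $\hat w(x)\ge1/2$ with probability at least $0.78$. By Lemma 14, $\|\hat w\|\ge1/(2\eta)$ with probability at least $0.73$. Some dataset attains at least this probability. ∎

**Remark 15** (Sharpness of Theorem 4). Take $\rho=2/\Delta^2$ and $a\le1/20$. Let $W$ consist of the $M=2^d$ cube features, so that adjacent vertices have features within $\Delta$. Suppose that $U$ has Properties 1 and 2, and that always $|U|<1/(2\eta^2)$.

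Let $A$ be the set of vertices whose features have squared projection at least $1/2$ on $\operatorname{span}U(\phi(x))$. If $|A|>2^{3d/4}$, Lemma 13(a) bounds the eigenvalues of the second moment operator of $\phi$ on $A$ by $\eta^2$. The mean squared projection would then be at most $\eta^2|U|<1/2$, which is impossible.

So Lemma 13(b) applies with $\beta=1/10$. It gives $\Pr[x\in A]<1/2$, contradicting Property 2. Sets of size $\frac14M^{\Omega(\Delta^2)}$ are therefore necessary.

### B.2. Matching Learner

*Proof of Theorem 8.* Put $\epsilon_0=\epsilon/8$, $\delta_0=\delta/4$, and

$$r=2\sqrt{\ln(1/a)},\qquad R=r+\frac{48r}{a^4},\qquad h=\frac{a^2n}{24},\qquad\Gamma=2+\frac{24}{a^2},$$

$$\sigma_1=\frac{R\Gamma\sqrt{2\ln(5/\delta)}}{h\epsilon_0},\qquad k=\Big\lceil\frac{4R^2+\sigma_1^2d}{a^2}\Big\rceil.$$

For large enough $C_\tau$, we have $h\ge\Gamma$, $e^{-h\epsilon_0/\Gamma}\le\min(\delta_0,a)$ and $\sigma\le a$.

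**Algorithm.** Project the data onto a standard Gaussian vector. Cut the line into cells of width $r/a$, with a uniformly random shift. For a data point $x$, let $e(x)$ count the data points in its cell that are farther than $R$ from $x$ in $\mathbb R^d$. Give $x$ the weight $\omega(x)=\max(0,1-e(x)/h)$.

For each cell, let $\Omega$ be its total weight and $\bar x$ its weighted mean. If $\Omega\ge3h$ and $\Omega+\mathrm{Lap}(\Gamma/\epsilon_0)>5h$, publish a center $u\sim\mathcal N(\bar x,\sigma_1^2I)$.

Let $V_u\subset\mathcal H$ consist of the polynomials of degree at most $k$ multiplied by $K(u,\cdot)$. Apply Lemma 3 to the sum $V$ of these spaces.

**Privacy.** Neighboring datasets differ in at most two cells. In each, the weight vectors $\omega,\omega'$ differ by at most $2+n/h=\Gamma$ in $\ell_1$.

If either total weight is below $3h$, both are below $4h$. Each dataset then leads to publication with probability at most $\delta_0$.

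Otherwise the two versions of the cell share at least $3h-1\ge2h$ points. A point with positive weight in either version is farther than $R$ from fewer than $h$ of these. Any two such points are therefore within $2R$ of each other. It follows that

$$\|\bar x-\bar x'\|=\frac1\Omega\Big\|\sum_x(\omega(x)-\omega'(x))(x-\bar x')\Big\|\le\frac{R\Gamma}h.$$

So the release from each cell is $(2\epsilon_0,\delta_0)$-private, and $V$ is $(\epsilon/2,\delta/2)$-private.

**Accuracy.** Call a data point *heavy* if at least $a^2n$ data points lie within $r$ of it. The kernel is at most $a^2$ beyond distance $r$. Hence the remaining points contribute a vector of squared norm at most $2a^2$ to (2).

Fix a heavy point $x$. A point within $r$ of $x$ falls in another cell with probability at most $a$. So at least $a^2n/2$ such points share the cell of $x$, except with probability $2a$.

A point farther than $R-r$ from $x$ shares its cell with probability at most $(r/a)/(R-r)=a^3/48$. So at most $h/2$ such points do, except with probability $a$.

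When both events hold, every point of the cell within $r$ of $x$ has weight at least $1/2$. Thus $\Omega\ge6h$ and $\|\bar x-x\|\le2R$. A center $u$ is then published except with probability $a$, and it satisfies $\mathbb E\|u-x\|^2\le4R^2+\sigma_1^2d$.

Expanding $e^{\langle x-u,z-u\rangle}$ by degree gives an orthogonal decomposition of $\phi(x)$, from which

$$\operatorname{dist}(\phi(x),V_u)^2=\Pr\big[\mathrm{Poisson}(\|x-u\|^2)>k\big]\le\|x-u\|^2/k.$$

Therefore $\mathbb E\operatorname{dist}(\phi(x),V)\le5a$ for each heavy point, and $\mathbb E\operatorname{dist}(v^*,V)\le7a$. Lemma 3 gives $\alpha$-accuracy.

**Norm.** At most $n/(3h)=8/a^2$ centers are published, so Lemma 3 gives $\lambda^2\,\mathbb E\|\hat w\|^2\le1+8\binom{d+k}k$. Finally,

$$\ln\binom{d+k}k\le k\ln\big(e(1+d/k)\big),\qquad d/k\le(n\epsilon)^2,$$

and $k=O_\tau(1+d\ln(2/\delta)/(n\epsilon)^2)$. ∎

## C. Number of Support Vectors

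*Proof of Theorem 9.* By padding the domain with zero features, we may assume that $N=2^{2d+1}$ with $d$ large. Take $\rho$, $\eta$ and $\mathcal P_t$ as in Lemma 14, and write $\phi_0,K_0$ for the Gaussian features and kernel on the cube. It suffices to treat

$$s\le s_0:=10^{-5}(\eta d)^{-1/2}.$$

If $s_0<1$, the learner's prediction is constant, and two antipodal points with uniform labels prove the theorem. So assume $s_0\ge1$, and put $D=\lceil1/\eta\rceil$. Then $3\le D\le2/\eta$ and $D\le1+e^{d/20}$.

**The kernel.** The domain consists of the triples $z=(x,y,\xi)\in\{0,1\}^d\times\{\pm1\}\times\{0,1\}^d$. We fix unit vectors $r(z)\in\mathbb R^D$ with two properties:

- **(i)** $|\langle r(z),r(z')\rangle|\le\mu:=3\sqrt{d/D}$ whenever $z\ne z'$.
- **(ii)** For every $(x,y)$ and every halfspace, the fraction of $\xi$ for which $r(x,y,\xi)$ lies in the halfspace is within $0.01$ of its spherical measure.

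Independent uniform unit vectors have both properties with positive probability. Indeed, (i) fails with probability at most $2N^2e^{-9d/2}$. By the Vapnik–Chervonenkis inequality, (ii) fails with probability at most $2^{d+4}(2^d+1)^{D+1}e^{-c2^d}$. Both bounds tend to zero. Note that $s_0\mu\le0.1$.

Define

$$\phi(x,y,\xi)=\tfrac1{\sqrt2}\big(y\,\phi_0(x),\ r(x,y,\xi)\big).$$

An example is drawn by taking $x\sim\mathcal P_t$ and independent uniform $y,\xi$. Its label is $y$.

**The non-private solution.** By (i),

$$y\,w^*(z)\ge\frac12\Big(\frac1n\sum_iK_0(x^i,x)-0.1\Big).$$

By (5) and Markov's inequality, the average is at least $0.6$ with probability at least $0.975$. This proves the first claim.

**A private learner.** Write $\hat w=\sum_{l\le s}\beta_l\,\phi(z_l)$ with distinct points $z_l=(x_l,y_l,\xi_l)$. Put

$$f=\sum_l\beta_l\,y_l\,\phi_0(x_l),\qquad u=\sum_l\beta_l\,r(z_l).$$

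Then $2\hat w(x,y,\xi)=yf(x)+\langle u,r(x,y,\xi)\rangle$. By (i), $\|u\|^2\ge0.9\|\beta\|_2^2$, and hence $\|f\|\le\sqrt s\,\|\beta\|_2\le\sqrt{2s}\,\|u\|$.

Regard the training values of $y$ and $\xi$ as internal randomness. Then $f$ is a private function of $x^1,\dots,x^n$. By Lemma 14, with probability at least $0.95$,

$$|f(x)|\le\eta\sqrt{2s}\,\|u\|\le2\sqrt{s\eta}\,\frac{\|u\|}{\sqrt D}\le0.01\,\frac{\|u\|}{\sqrt D}.$$

Condition on the learner's output and on an $x$ satisfying this bound. The test values $y,\xi$ remain uniform and independent. If $u=0$, then $\beta=0$ and the error is $1/2$.

Otherwise, for a uniform unit vector $r$, the variable $\sqrt D\langle u,r\rangle/\|u\|$ has density at most $1/2$. Combining this with (ii), the probability of predicting $+1$ given $y$ is within $0.015$ of a number that does not depend on $y$. This holds for any offset. The conditional error is therefore at least $0.485$, and the overall error is at least $0.95\cdot0.485>0.45$.

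Taking the offset to be zero, we have both $y\,\hat w(z)\le0$ and $y\,w^*(z)\ge1/4$ with probability at least $0.42$. Hence $\mathbb E|\hat w(z)-w^*(z)|>0.1$.

**Lipschitz features on a ball.** By a volume argument, the unit ball of dimension $\lceil\log_2N\rceil$ contains $N$ points $o_z$ at pairwise distance at least $1/2$. Define

$$\tilde\phi(o)=\sum_z\max\big(0,\,1-4\|o-o_z\|\big)\,\phi(z).$$

The summands are nonzero on disjoint open balls, so $\tilde\phi$ is 4-Lipschitz. Also, $\tilde\phi(o_z)=\phi(z)$, and every value of $\tilde\phi$ is a multiple of some $\phi(z)$. An expansion with $s$ terms in $\tilde\phi$ is thus an expansion with at most $s$ terms in $\phi$, and the lower bound carries over. ∎
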